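# Deciding Independence of Variable Sets in Reactive Systems up to a Change of Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Oca, Hermo and Bolotov compute the minimal independent sets of system variables of an LTL specification. Independence, however, depends on how the actions of the system are encoded as variables. We ask whether one can decide if a given set of variables becomes independent after some online, reversible re-encoding of the outputs, and we answer this question for every class of the Manna–Pnueli hierarchy.

For obligation formulae, which include safety formulae, the problem is decidable in elementary time, and a finite-state re-encoding exists whenever any re-encoding does. For recurrence formulae and for persistence formulae it is undecidable. This holds even for realisable formulae over a fixed set of variables, whether or not the re-encoding must be finite-state. In each of these two classes, some formulae can be decoupled only with infinite memory.

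## 1. Introduction

A specification in Linear Temporal Logic (LTL) relates the variables of an environment to those of a system. A set $V$ of system variables is *independent* when, for each behaviour of the environment, any permitted behaviour of $V$ can be combined with any permitted behaviour of the other system variables. Synthesis then splits into two separate tasks. The notion comes from Iannopollo (2018). Oca, Hermo and Bolotov (2023) characterise it by the relational join and compute the minimal independent sets with a model checker.

Their algorithm takes the variables as given, and these may conceal a decomposition. In $\square(a\leftrightarrow\bigcirc b)$ the variables $a$ and $b$ are dependent. They become independent if $b$ is replaced by a variable that records whether $b$ differs from the previous value of $a$. This replacement is computed online and is reversible, so it maps winning strategies bijectively to winning strategies. For synthesis, the decomposition it reveals serves the same purpose as a visible one.

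In this paper, we ask whether such concealed decompositions can be detected. We call $V$ *decouplable* if some online, reversible re-encoding of the outputs makes it independent. The re-encoding may have unbounded memory, so there is no evident finite search.

The answer depends on the position of the formula in the hierarchy of Manna and Pnueli (1990). For obligation formulae, and hence for safety and guarantee formulae, we bound the memory that is needed and obtain a decision procedure (Theorem 1). For each of the next two classes, recurrence and persistence, we prove undecidability, even for realisable formulae over fixed variables (Theorem 2). The first proof rests on numerical invariants that multiply under the join. The second uses liveness conditions that become indistinguishable when joined with a suitable factor.

### Related Work

The closest work is that of Oca, Hermo and Bolotov (2023) and of Finkbeiner, Geier and Passing (2021), who give an exact decomposition algorithm for Büchi automata. Akshay et al. (2024) detect outputs that are determined by the other variables and the history. All three work with the given variables. To our knowledge, independence up to re-encoding has not been studied for temporal specifications.

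Changing coordinates to decompose a given finite machine is an old idea (Hartmanis and Stearns, 1966), and it also appears in the decoupling of Boolean control networks (Yu et al., 2019). There the coordinate changes range over a finite set, and liveness plays no part.

Without inputs, the join of safety specifications corresponds to the levelwise product of trees. Doré et al. (2024) and Naquin and Gadouleau (2022) prove that this product is cancellative on infinite, finitely branching trees. Our invariants adapt the counting method of Lovász (1967), which also underlies the first of these proofs. We combine it with Hausdorff's classical chain of residues of a set. The undecidability proof ends in a game between two isolated players, an idea taken from distributed synthesis (Pnueli and Rosner, 1990). A re-encoding sees every variable, so the main work is to make the specification itself enforce the isolation.

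## 2. Preliminaries

### Specifications and independence

Let $\mathcal I$ and $\mathcal O$ be the environment and system variables, and put $X=2^{\mathcal I}$. A *specification* over a finite output alphabet $W$ is a set $\Sigma\subseteq(X\times W)^\omega$. We write its traces as pairs $(x,w)$. The models of an LTL formula $\varphi$ form a specification $\Sigma_\varphi$ over $2^{\mathcal O}$. A specification is *realisable* if the system, choosing $w_t$ after seeing $x_0\cdots x_t$, has a strategy that always produces one of its traces.

The *fibre* of $\Sigma$ over $x$ is $\Sigma[x]=\{w\mid(x,w)\in\Sigma\}$. A *prefix* of $\Sigma$ is a finite prefix of one of its traces. The *residual* of a set $S$ of infinite words after a finite word $h$ is $S_h=\{\sigma\mid h\sigma\in S\}$.

The *join* of specifications $\Sigma_1$ over $Y$ and $\Sigma_2$ over $Z$ is
$$\Sigma_1\bowtie\Sigma_2=\{(x,y,z)\mid(x,y)\in\Sigma_1,\ (x,z)\in\Sigma_2\}.$$
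For $V\subseteq\mathcal O$, put $Y=2^V$ and $Z=2^{\mathcal O\setminus V}$, and identify $2^{\mathcal O}$ with $Y\times Z$.

**Definition 1 (Independence; Oca, Hermo and Bolotov, 2023).** The set $V$ is *independent* in a specification $\Sigma$ over $Y\times Z$ if $\Sigma$ is the join of its projections to $X\times Y$ and $X\times Z$.

Equivalently, every fibre of $\Sigma$ is a Cartesian product, or $\Sigma$ is the join of some two specifications over $Y$ and $Z$.

### The temporal hierarchy

We use the topological description of the classes of Manna and Pnueli (1990), in the usual topology on infinite words. A set is *constructible* if it is a finite Boolean combination of closed sets. We call $\varphi$

- a *safety* or *guarantee* formula if $\Sigma_\varphi$ is closed or open, respectively;
- an *obligation* formula if $\Sigma_\varphi$ is constructible;
- a *recurrence* formula if $\Sigma_\varphi$ is $G_\delta$, as for $\square\Diamond a$;
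- a *persistence* formula if $\Sigma_\varphi$ is $F_\sigma$, as for $\Diamond\square a$.

The top class, reactivity, contains all formulae.

### Classical results

Besides standard constructions on Büchi automata, we use three results.

1. In a two-player game of perfect information with finite move alphabets and an $\omega$-regular winning condition, a player who has a winning strategy has a finite-state one (Büchi and Landweber, 1969).
2. Every first-order sentence over infinite words, with order and letter predicates, translates effectively into LTL (Kamp, 1968; Gabbay et al., 1980).
3. No algorithm separates the finite sets of Wang tiles that tile the plane doubly periodically from those that do not tile it at all (Gurevich and Koryakov, 1972).

By compactness, a tile set tiles the plane if and only if it tiles $\mathbb N^2$, and if and only if it tiles every finite square.

## 3. Independence up to a change of encoding

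**Definition 2 (Recoder).** A *recoder* is a map $T$ on $(X\times W)^\omega$ that keeps the inputs and replaces each output $w_t$ by $\pi_t(w_t)$. Here $\pi_t$ is a permutation of $W$ determined by $x_0\cdots x_t$ and $w_0\cdots w_{t-1}$. The recoder is *finite-state* if $\pi_t$ is determined by $x_t$ and the state of a finite automaton that has read the earlier inputs and outputs.

**Definition 3 (Decouplable set).** The set $V$ is *decouplable* in $\varphi$ if it is independent in $T^{-1}(\Sigma_\varphi)$ for some recoder $T$.

Recoders act on finite words as well, and they form a group. They therefore permute the strategies of the system. If $T^{-1}(\Sigma_\varphi)=\Sigma_1\bowtie\Sigma_2$, the winning strategies for $\varphi$ are exactly the images under $T$ of the pairs of winning strategies for $\Sigma_1$ and $\Sigma_2$. We do not require these factors to be given by formulae.

**Example 1.** Let $\mathcal O=\{a,b\}$. The set $\{a\}$ is dependent in each of the following formulae.

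- In $\square(a\leftrightarrow\bigcirc b)$ it is decouplable. If $T$ adds $a_{t-1}$ to $b_t$ modulo 2 for $t\ge1$, then $T^{-1}(\Sigma_\varphi)$ is defined by $\bigcirc\square\neg b$.
- In $\Diamond\square a\vee\Diamond\square b$ it is decouplable. Let $T$ exchange $a$ and $b$ exactly when it has previously read $\neg a$ an odd number of times. Then $T^{-1}(\Sigma_\varphi)$ is defined by $\Diamond\square a$.
- In $\square(a\vee b)$ it is not decouplable. Exactly three first outputs are permitted under any encoding, and three cells do not form a rectangle in a $2\times2$ array.

It is convenient to compare specifications over different output alphabets. An *isomorphism* $\Sigma\cong\Sigma'$ is a bijection that preserves inputs and the length of the longest common prefix of any two traces. It induces a bijection between prefixes, and isomorphisms between the corresponding residuals. The join respects isomorphism, and is commutative and associative up to isomorphism.

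**Lemma 1.** *Two specifications over the same alphabet $W$ are isomorphic if and only if a recoder maps one onto the other. If they are isomorphic and $\omega$-regular, the recoder can be chosen finite-state.*

*Proof.* A recoder restricts to an isomorphism. Conversely, at each prefix and for each next input, an isomorphism gives an injective partial map on the next outputs. Extend these maps to permutations, and use the identity after words that are not prefixes. The resulting recoder extends the isomorphism.

For the last claim, consider the game in which, at each step, the opponent picks an input, we pick a permutation of $W$, and the opponent picks an output. We win if the original trace lies in the first specification exactly when the permuted trace lies in the second. This condition is $\omega$-regular, and our winning strategies are the required recoders. The Büchi–Landweber theorem applies. ∎

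## 4. A decision procedure for obligation formulae

We first attach a bit to each constructible set. The bit predicts membership in the limit and multiplies under products.

**Lemma 2.** *There is a map $\gamma$ from constructible sets of infinite words to $\{0,1\}$ such that:*

1. *$\gamma$ is invariant under homeomorphisms of the ambient spaces;*
2. *for every $w$, the value $\gamma(S_{w_0\cdots w_{t-1}})$ is eventually $1$ if $w\in S$, and eventually $0$ otherwise;*
3. *$\gamma(S\times S')=\gamma(S)\gamma(S')$.*

*Proof.* Let $S\subseteq W^\omega$. Write $S^k$ for $S$ when $k$ is even and for its complement when $k$ is odd. Define the decreasing closed sets
$$J_{-1}=W^\omega,\qquad J_k=\mathrm{cl}(J_{k-1}\cap S^k)\quad(k\ge0).$$
For $k\ge0$, the set $J_k\cap S^k$ is dense in $J_k$.

This chain reaches $\emptyset$. Indeed, write $S$ as a Boolean combination of finitely many closed sets, and let $\nu(w)$ count those that contain $w$. We claim that $\nu\ge k$ on $J_k$. For $k\ge1$, a point $w\in J_{k-1}\cap S^k$ is a limit of points $w'\in J_{k-1}\cap S^{k-1}$. If $w'$ is close enough to $w$, each of the given closed sets that contains $w'$ contains $w$. Since $S$ distinguishes the two points, $\nu(w)>\nu(w')\ge k-1$ by induction. The claim follows because $\{\nu\ge k\}$ is closed.

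The bounded function $r(w)=\max\{k\mid w\in J_k\}$ has three properties:

- (a) each set $\{r\ge k\}$ is closed;
- (b) $w\in S$ if and only if $r(w)$ is even;
- (c) for $k\ge0$, the set $\{r=k\}$ is dense in $\{r\ge k\}$.

The first two are immediate. If (c) failed, some open $U$ would satisfy $U\cap J_k=U\cap J_{k+1}\ne\emptyset$. Then $U\cap J_{k+2}=U\cap\mathrm{cl}(J_k\cap S^k)=U\cap J_k$, and by induction the chain would never become empty.

These properties determine $r$ among functions into $\{-1,0,1,\dots\}$. For any such function, (b) gives
$$\{r=k\}\subseteq\{r\ge k-1\}\cap S^k\subseteq\{r\ge k\},$$
and taking closures gives $\{r\ge k\}=J_k$ by induction.

Put $\gamma(S)=1$ exactly when $\max r$ is even. Item 1 is clear. By uniqueness, the function associated with $S_h$ is $w\mapsto r(hw)$. By (a), we have $r\le r(w)$ near $w$. Item 2 now follows from (b).

For item 3, let $k\boxplus k'$ be $-1$ if either argument is $-1$. Otherwise let it be $k+k'-1$ if both arguments are odd, and $k+k'$ if not. This operation is monotone, and its value is even exactly when both arguments are even. A positive value can be lowered by exactly one: decrement the odd arguments if there are any, and otherwise decrement one positive argument. Hence, if $r$ and $r'$ are associated with $S$ and $S'$, the function $r(w)\boxplus r'(w')$ satisfies (a)–(c) for $S\times S'$. Its maximum is $\max r\boxplus\max r'$, which proves item 3. ∎

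Fix an obligation formula $\varphi$ and put $W=Y\times Z$. Let $Q$ be the finite set of residuals of $\Sigma_\varphi$, let $n=|Q|$, and let $\delta(q,a,w)$ be the residual of $q$ after the letter $(a,w)$. Every fibre $q[x]$ is constructible, so we may define $\gamma_x(q)=\gamma(q[x])$.

**Definition 4 (Counting invariants).** Let $\mathcal F$ be the least set of functions $Q\to\mathbb N$ that contains the constant $1$ and all $\gamma_x$, and is closed under products and under the operations
$$f\mapsto f^a,\qquad f^a(q)=\sum_{w\in W}f(\delta(q,a,w))\qquad(a\in X).$$
Write $q\approx q'$ if $f(q)=f(q')$ for all $f\in\mathcal F$.

**Lemma 3.** *If $q\approx q'$ and $a\in X$, there is a permutation $\pi$ of $W$ such that $\delta(q,a,w)\approx\delta(q',a,\pi(w))$ for all $w$.*

*Proof.* The linear span of $\mathcal F$ is an algebra that contains the constants and separates the $\approx$-classes. By interpolation, it contains the indicator $\chi$ of each class. By linearity it contains $\chi^a$, so $\chi^a(q)=\chi^a(q')$. Thus equally many outputs lead from $q$ and from $q'$ into each class. ∎

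Suppose that a recoder $T$ decouples $V$. For $u\in X^t$, let $M_u$ be the matrix with rows $y\in Y^t$ and columns $z\in Z^t$ whose entry is the residual of $\Sigma_\varphi$ after $T(u,y,z)$. Let $[M_u]$ be the corresponding matrix of $\approx$-classes.

**Lemma 4.** *For all $f\in\mathcal F$ and all $u$, the matrix $f\circ M_u$ has rank at most one. Consequently, $[M_u]$ has at most $L=n^n$ distinct rows and at most $L$ distinct columns.*

*Proof.* We use induction on $f$, for all $u$ at once. The constant case is trivial.

Consider $\gamma_x$. The fibre of $T^{-1}(\Sigma_\varphi)$ over $ux$ is a constructible product $S\times S'$. We may take both factors constructible: they are sections of the product if it is non-empty, and can be chosen empty otherwise. The recoder induces a homeomorphism of $W^\omega$ that carries $S_y\times S'_z$ onto $M_u(y,z)[x]$. By Lemma 2,
$$\gamma_x(M_u(y,z))=\gamma(S_y)\gamma(S'_z).$$

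Entrywise products preserve the form $\lambda(y)\mu(z)$. Finally, since $T$ permutes the outputs at each step,
$$f^a(M_u(y,z))=\sum_{y'\in Y,\ z'\in Z}f(M_{ua}(yy',zz')),$$
and this block sum also preserves that form.

For the consequence, choose at most $n$ functions in $\mathcal F$ that separate all classes. A matrix of rank at most one with at most $n$ distinct entries has at most $n$ distinct rows, since a row is determined by its entry in any non-zero column. A row of $[M_u]$ is determined by its images under the chosen functions. The argument for columns is the same. ∎

**Theorem 1.** *Let $\varphi$ be an obligation formula with $n$ residuals, and let $L=n^n$. If $V$ is decouplable in $\varphi$, then it is decouplable by a recoder with at most $L^4n^{L^2+1}$ states. Decouplability for obligation formulae is decidable in elementary time.*

*Proof.* Let $T$ decouple $V$. The *reduct* of $[M_u]$ is obtained by deleting repeated rows and columns and numbering those that remain. Each row or column of $[M_u]$ thus receives an index in the reduct. By Lemma 4, at most $L^2n^{L^2}$ reducts occur. For each reduct $\Delta$, fix a word $u_\Delta$ that gives rise to it, a row $y_{\Delta,i}$ of each index $i$, and a column $z_{\Delta,j}$ of each index $j$.

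We build a recoder $T'$ with states $(\Delta,i,j,q)$, where $q$ belongs to the class $\Delta(i,j)$. The component $q$ will be the residual of $\Sigma_\varphi$ after the word produced so far. Initially $\Delta$ is the $1\times1$ reduct for the empty word, and $q=\Sigma_\varphi$.

On input $a$, let $\Delta'$ be the reduct of $[M_{u_\Delta a}]$. For letters $y\in Y$ and $z\in Z$, let $i'(y)$ and $j'(z)$ be the indices of its row $y_{\Delta,i}y$ and its column $z_{\Delta,j}z$. The entries $\Delta'(i'(y),j'(z))$ list, with multiplicity, the classes of the $a$-successors of $M_{u_\Delta}(y_{\Delta,i},z_{\Delta,j})$. This residual is equivalent to $q$. By Lemma 3, we can therefore fix a permutation $\pi$ such that
$$\delta(q,a,\pi(y,z))\in\Delta'(i'(y),j'(z))\qquad\text{for all }y,z.$$
On reading $(y,z)$, the recoder outputs $\pi(y,z)$ and moves to
$$\bigl(\Delta',\,i'(y),\,j'(z),\,\delta(q,a,\pi(y,z))\bigr).$$

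Along a trace $(x,y,z)$, the matrix $\Delta_t$ depends only on $x$, the row index only on $(x,y)$, and the column index only on $(x,z)$. Let $x^t=x_tx_{t+1}\cdots$. By Lemma 2, the trace belongs to $T'^{-1}(\Sigma_\varphi)$ exactly when $\gamma_{x^t}(\Delta_t(i_t,j_t))=1$ for all large $t$. By Lemma 4, the ones of $\gamma_{x^t}\circ\Delta_t$ form a rectangle. So if $(x,y,z)$ and $(x,y',z')$ belong to $T'^{-1}(\Sigma_\varphi)$, then $(x,y,z')$ does too. Hence $T'$ decouples $V$.

The subset construction on a Büchi automaton for $\varphi$ gives a doubly exponential bound on $n$. To decide the problem, enumerate the recoders up to the resulting size. For each of them, Definition 1 is an inclusion between effectively given $\omega$-regular languages. The total time is elementary. ∎

## 5. Properties that defeat cancellation

We now construct specifications whose difference disappears in some joins and survives in others. From here on, we write the join as a product.

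Fix three environment variables. Three of the eight input letters, $\#_1,\#_2,\#_3$, are *probes*, and the others are *ordinary*. One ordinary letter $\rho$ is the *reset*.

A positive integer $n$ also denotes the specification in which the first output is one of $n$ letters and all later outputs are blank. These specifications multiply like integers, and distinct integers are not isomorphic. Moreover, $1\cdot\Sigma\cong\Sigma$ for every $\Sigma$.

A specification is *tame* if it is non-empty and each of its prefixes extends to a trace whose remaining inputs are all $\rho$. Tameness is preserved by isomorphisms, joins, projections, and residuals after prefixes. The prefixes of a join of tame specifications are exactly the pairs of prefixes with equal inputs. Hence the number $N_u(\Sigma)$ of prefixes with input word $u$ is multiplicative on tame specifications.

If $N_u(\Sigma)=1$ for all $u$ and every fibre is non-empty, then $\Sigma\cong1$. In particular, two tame specifications with join isomorphic to $1$ are both isomorphic to $1$.

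**Definition 5 (Decorated tree).** A *node* of a specification is a prefix without probes. A *decorated tree* is a tame specification in which each node has at least one extension to a prefix for each ordinary next input, and exactly one for each probe. The *$k$-th colour* of a node is the residual after its extension by $\#_k$. The *trunk* is the set of traces without probes.

Colours are always compared up to isomorphism. The definitions, and the description of the prefixes of a join, give two facts.

- **(T1)** If two specifications are tame, their join is a decorated tree if and only if both are. In that case its nodes are the pairs of nodes with equal inputs, and colours and trunks multiply.
- **(T2)** Two decorated trees are isomorphic if and only if some bijection between their nodes preserves inputs, the prefix order and the colours, and maps trunk onto trunk.

Suppose that each letter of a finite alphabet $W$ is given three tame colours, and let $M$ be a set of probe-free traces over $W$. We write $\langle W,M\rangle$ for the decorated tree with trunk $M$ whose nodes are all finite probe-free words. A non-empty node has the colours of its last output letter, the root has colours $(1,1,1)$, and the output at the first probe is blank. For tameness, every node must extend to a trace of $M$ with remaining inputs $\rho$. We write $\langle W\rangle$ when $M$ contains all probe-free traces.

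We treat the two temporal classes together. In the *persistence version*, $M^\dagger$ means $M$. In the *recurrence version*, it means the complement of $M$ among probe-free traces. A recoder that maps $M$ onto $M'$ maps $M^\dagger$ onto $M'^\dagger$. Also, $\dagger$ commutes with joining with the set of all probe-free traces over another alphabet.

Fix a set $\Lambda$ of ordinary inputs. A *round* of a probe-free trace starts at an input in $\Lambda$ and ends just before the next such input. For $R\subseteq W^*$, let $[R]$ consist of the probe-free traces that either have finitely many inputs in $\Lambda$, or have an output word in $R$ in all but finitely many rounds. This set is $F_\sigma$.

**Lemma 5 (Absorption).** *Let $W_1,W_2\subseteq W$ be disjoint, let $R_1\subseteq W_1^*$ be prefix-closed, and let $R_2\subseteq W_2^*$. Suppose that a colour-preserving injection $\iota:W_1\to W_2$ satisfies $\iota(R_1)\subseteq R_2$. Then a colour-preserving recoder of probe-free traces maps $[R_1]\cup[R_2]$ onto $[R_2]$.*

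*Proof.* The recoder has two modes. In *copy* mode it applies the identity. In *swap* mode it exchanges each $w\in W_1$ with $\iota(w)$ and fixes the other letters.

It starts in copy mode. At the start of a round, it enters swap mode if the previous letter was read in copy mode and lies in $W_1$. It returns to copy mode immediately after a letter that takes the word read in the current round outside $R_1$.

Inputs with finitely many letters in $\Lambda$ need no argument. For other inputs there are three cases.

- *Almost all letters are read in swap mode.* Then the source lies in $[R_1]$ and its image lies in $[R_2]$.
- *Almost all letters are read in copy mode.* Then almost all rounds end outside $W_1$, so the source is not in $[R_1]$. The source and its image eventually agree, so both or neither lie in $[R_2]$.
- *Both modes are used infinitely often.* Then infinitely many letters of $W_1$ are copied, so neither trace lies in $[R_2]$. By prefix-closure, infinitely many rounds of the source are outside $R_1$, so the source is not in $[R_1]$ either. ∎

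**Lemma 6.** *In each version there are tame, realisable specifications $c_0,c_1,E_0,E_1$ with the following properties, where $D_e=E_ec_0c_1$ and $C=E_0c_0^2$.*

1. *$E_0c_b^2\cong E_1c_b^2$ for $b=0,1$.*
2. *$D_0\not\cong D_1$, and hence $E_0\not\cong E_1$. Moreover, $N_\rho(D_0)\ne N_\rho(C)$.*
3. *If $d,d_0,d_1$ are tame, $dd_0\cong c_0$ and $dd_1\cong c_1$, then $d\cong1$.*

*Proof.* A letter of *weight* $n$ has colours $(n,1,1)$. Let $c_0=\langle U_0\rangle$, where $U_0$ has two letters of weights $1,3$. Let $c_1=\langle U_1\rangle$, where $U_1$ has three letters of weights $1,1,7$.

Let $S$ contain four letters of each of the weights $3,7,189,1029$, and let $o$ be a further letter of weight $21$. In this proof $\Lambda$ contains all ordinary inputs, so $[S^*]$ says that the outputs are eventually always in $S$. Put
$$E_0=\langle S\cup\{o\},[S^*]^\dagger\rangle,\qquad E_1=\langle S\cup\{o\},([S^*]\cup[o^*])^\dagger\rangle.$$
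All four specifications are tame and realisable. To realise $E_e$ while no probe occurs, play letters of $S$ in the persistence version, and alternate between $S$ and $o$ in the recurrence version.

For item 1, take $W_1=\{o\}\times U_b^2$ and $W_2=S\times U_b^2$. The weights in $W_1$ are
$$\begin{aligned}
&21=7\cdot3,&&63=7\cdot9,&&189=189\cdot1&&\text{if }b=0,\\
&21=3\cdot7,&&147=3\cdot49,&&1029=1029\cdot1&&\text{if }b=1.
\end{aligned}$$
Each occurs at most four times in $W_1$. By the displayed factorisations, each occurs at least four times in $W_2$. So there is a weight-preserving injection $W_1\to W_2$. Apply Lemma 5 with $R_k=W_k^*$, and then (T2).

For item 2, the trees $D_0$ and $D_1$ have the same letters, and exactly one of them has weight $441$, namely the one with factors $21,3,7$. An isomorphism must fix the branch that repeats this letter on input $\rho^\omega$. That branch lies in exactly one of the two trunks. Finally, $N_\rho(D_0)=17\cdot6$ and $N_\rho(C)=17\cdot4$.

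For item 3, every $N_u(c_0)$ is a power of $2$, because $|U_0|=2$ and its weights sum to $4$. Every $N_u(c_1)$ is a power of $3$, because $|U_1|=3$ and its weights sum to $9$. Hence $N_u(d)=1$ for all $u$. The fibres of $d$ are non-empty because those of $c_0$ are. ∎

## 6. Undecidability for recurrence and persistence formulae

### A game between two isolated players

A *data word* is a finite word of letters $(i,s,j,e)\in\{0,1\}^4$. Here $i$ and $j$ are questions to two players, and $s$ and $e$ are their answers. A pair $f,g:\{0,1\}^+\to\{0,1\}$ *wins* a language $K$ of data words if $K$ contains every data word in which
$$s_t=f(i_0\cdots i_t)\quad\text{and}\quad e_t=g(j_0\cdots j_t)\qquad\text{for all }t.$$

**Lemma 7.** *From a finite tile set one can compute a first-order definition of a prefix-closed language $K$, containing the empty word, that has a winning pair if and only if the tiles tile the plane. If there is a doubly periodic tiling, some winning pair is computed by finite automata.*

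*Proof.* Code the tiles by distinct words in $\{0,1\}^\ell$, where $\ell\ge1$. A question word *names* the cell $(k,l)\in\mathbb N^2$ if it starts with $0^k10^l10^\ell$. Its *reply* consists of the answers at the last $\ell$ positions of this prefix.

The language $K$ imposes a condition only when the first question word names $(k,l)$ and the second names $(k,l)$, $(k+1,l)$ or $(k,l+1)$. The replies must then code tiles that are equal, match horizontally, or match vertically, respectively. In these three cases, the first two occurrences of $1$ in the second word are shifted from those in the first by $(0,0)$, $(1,1)$ and $(0,1)$. So $K$ is first-order definable. It is clearly prefix-closed.

The replies of a winning pair agree and form a tiling of $\mathbb N^2$. Conversely, both players can reply according to one tiling. For a doubly periodic tiling, they need only count modulo its periods. ∎

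### Four equations that express the game

From now on $\Lambda=\{\rho\}$. Put $p_0=3$ and $p_1=5$.

A *row letter* is a tuple $(i,s,n,H)$, where $i,s$ are bits and $(n,H)$ is taken from the table below. Its colours are $(7^in,E_s,H)$. The set $\mathsf{Row}$ of these letters has 48 elements.

| Kind | $n$ | $H$ |
|---|---|---|
| test | $2$ | $c_0$ or $c_1$ |
| idle | $1$ or $4$ | $c_0$ or $c_1$ |
| idle | $6$ or $10$ | $C$ |
| record | $6$ or $10$ | $D_0$ or $D_1$ |

The record letter $(i,s,2p_j,D_e)$ *carries* the data letter $(i,s,j,e)$.

The set $\mathsf{Col}$ of *column letters* has six elements. The *plain* letters $\mathbf 1$ and $\mathbf 2$ have colours $(1,1,1)$ and $(2,1,1)$. For bits $j,v$, the *query* letter $(j,v)$ has colours $(p_j,1,E_vc_{1-v})$.

Let $R_K$ consist of the row words without test letters whose longest prefix of record letters carries a word of $K$. For $f:\{0,1\}^+\to\{0,1\}$, let $R_f$ consist of the words whose $t$-th letter has the form $(i_t,f(i_0\cdots i_t),2,c_0)$. Write $R_0$ when $f$ is constantly zero. Define
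$$A=\langle\mathsf{Row},([R_0]\cup[R_K])^\dagger\rangle,\qquad A^-=\langle\mathsf{Row},[R_K]^\dagger\rangle,\qquad B=\langle\mathsf{Col}\rangle.$$
These are tame. Indeed, under constant input $\rho$, repeating an idle letter leads into $[R_K]$, and repeating a test letter with $H=c_1$ leads outside every $[R_f]\cup[R_K]$.

Finally, let $A^\circ$ and $B^\circ$ be the trees $\langle W\rangle$ on a single letter, with colours $(1,1,c_0^2)$ and $(1,c_0^2,1)$ respectively. Consider the following equations in the unknowns $F,F^\circ,G,G^\circ$:
$$\begin{aligned}
F^\circ G^\circ&\cong A^\circ B^\circ,&&(1)&\qquad FG^\circ&\cong AB^\circ,&&(2)\\
F^\circ G&\cong A^\circ B,&&(3)&\qquad FG&\cong A^-B.&&(4)
\end{aligned}$$

The first three equations will force $F$ and $G$ to resemble $A$ and $B$, but the factors $c_0^2$ leave each of them free to choose its answers. Equation (4) omits $[R_0]$. That part must therefore be absorbed into $[R_K]$, which is possible only if the answers win.

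**Lemma 8.** *If $K$ has a winning pair, then (1)–(4) have a solution $F,F^\circ,G,G^\circ$ over the output alphabets of $A,A^\circ,B,B^\circ$, respectively. If the pair is computed by finite automata, the solution can be chosen $\omega$-regular.*

*Proof.* Let $(f,g)$ win. Put $F^\circ=A^\circ$, $G^\circ=B^\circ$ and
$$F=\langle\mathsf{Row},([R_f]\cup[R_K])^\dagger\rangle.$$
At each position of a column word, let $e$ be the value of $g$ on the bits $j$ of the current round, up to and including that position. Plain letters count as $j=0$, and $e=0$ before the first reset. Let $G$ be $B$, except that a node ending in a query letter $(j,v)$ has third colour $E_{v\oplus e}c_{1-v}$, where $\oplus$ is addition modulo 2. The claims about alphabets and regularity are immediate.

Equation (1) is trivial. Equation (3) holds by the identity on nodes and Lemma 6(1).

For (2), add to the bit $s$ of each test letter the value of $f$ on the bits $i$ of the current round so far, and change nothing before the first reset. This recoder maps $[R_f]$ onto $[R_0]$ and $[R_K]$ onto itself. It preserves colours in the join with $B^\circ$, because $E_0c_0^2\cong E_1c_0^2$.

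For (4), we first restore the colours of $A^-B$. Let $\Phi$ be the recoder over $\mathsf{Row}\times\mathsf{Col}$ that acts as follows. If the row letter has $H=c_b$ and the column letter is $(j,v)$ with $v=b$, it adds $e$ to both $b$ and $v$. It fixes all other pairs. The bits $j$ are unchanged, so this is a permutation at each step.

The recoder $\Phi$ carries the colours of $FG$ to those of $A^-B$. Only third colours at query letters need checking. For a pair with $H=c_b$ and $v=b$, the third colour is $D_{b\oplus e}$ on both sides. For any other pair with a query letter, $Hc_{1-v}$ has $c_0^2$ or $c_1^2$ as a factor, and Lemma 6(1) applies.

Let $R_2$ be the set of words over $\mathsf{Row}\times\mathsf{Col}$ with row part in $R_K$. Then $\Phi$ maps $[R_2]$ onto itself. As $\Phi$ acts round by round, it maps the traces with row part in $[R_f]$ onto $[R_1]$, where $R_1$ is the image of the round words with row part in $R_f$. The language $R_1$ is prefix-closed, and its letters appear on the left of the following table. We omit the bits $i,s$, which are kept.

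| Letter | Image under $\iota$ |
|---|---|
| $(2,c_0),\ \mathbf 1$ | $(1,c_0),\ \mathbf 2$ |
| $(2,c_0),\ \mathbf 2$ | $(4,c_0),\ \mathbf 1$ |
| $(2,c_0),\ (j,1)$ | $(2p_j,C),\ \mathbf 1$ |
| $(2,c_e),\ (j,e)$ | $(2p_j,D_e),\ \mathbf 1$ |

The map $\iota$ is injective and preserves colours. It sends pairs with a test letter to pairs without one.

In the image of a word of $R_1$, the initial block of record letters comes from positions whose column letter was $(j_t,0)$ before $\Phi$ was applied. This block carries the letters
$$\bigl(i_t,\ f(i_0\cdots i_t),\ j_t,\ g(j_0\cdots j_t)\bigr),$$
which form a word of $K$. Hence $\iota(R_1)\subseteq R_2$. Composing $\Phi$ with the recoder of Lemma 5 proves (4), by (T2). ∎

**Lemma 9.** *If (1)–(4) have a tame solution, then $K$ has a winning pair.*

*Proof.* By (T1), the four unknowns are decorated trees. By (1), both $F^\circ$ and $G^\circ$ have exactly one node over each probe-free input word. Their first colours are $1$, and all their probe-free branches lie in their trunks.

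Equation (2) therefore identifies the nodes, first colours and trunk of $F$ with those of $A$. Over each non-empty probe-free input word, $AB^\circ$ has nodes with third colours $c_0$ and $c_1$. By Lemma 6(3), the third colour of $G^\circ$ over that word is $1$. So at non-empty nodes the third colours of $F$ are those of $A$, and by (1) the third colours of $F^\circ$ are $c_0^2$.

Likewise, (3) identifies the nodes, first colours and trunk of $G$ with those of $B$. It also shows that the second colours of $G$ are $1$.

Let $y$ be a node of $F$ ending in $(i,0,2,c_0)$, with second colour $\kappa(y)$. Let $z$ be a node of $G$ over the same input, ending in $(j,0)$, with third colour $\kappa'(z)$. The colours of $(y,z)$ are
$$\bigl(2\cdot7^ip_j,\ \kappa(y),\ c_0\kappa'(z)\bigr).$$
Define bits $s(y)$ and $e(z)$ by
$$s(y)=1\iff\kappa(y)\cong E_1,\qquad e(z)=1\iff c_0\kappa'(z)\cong D_1.$$
Each bit depends on only one of the two nodes. Let $\Theta$ be the bijection of nodes given by (4).

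*Claim. The last row letter of $\Theta(y,z)$ is either a test letter or the record letter carrying $(i,s(y),j,e(z))$.*

Suppose that this letter is $(i',s',n,H)$ with $n\ne2$. Let $k\in\{1,2,3,5\}$ be the first colour of the accompanying column letter. Then $7^{i'}nk=2\cdot7^ip_j$, which forces $i'=i$, $n=2p_j$ and $k=1$. The column letter is therefore $\mathbf 1$, so $E_{s'}\cong\kappa(y)$ and $H\cong c_0\kappa'(z)$.

Equation (3) gives $c_0^2\kappa'(z)\cong c_0^2E_0c_1$, and hence $N_\rho(H)=N_\rho(D_0)$. By Lemma 6(2), we have $H\ne C$, and then $H=D_{e(z)}$ and $s'=s(y)$. This proves the claim.

Suppose now that no pair wins $K$. We build branches of $F$ and $G$ round by round, using a fixed ordinary input $a\ne\rho$. Let $y,z$ be the nodes built so far. For question words $\alpha,\beta$ of length $t+1$, let $y\alpha$ and $z\beta$ be their extensions with input $\rho a^t$ and with the letters $(\alpha_k,0,2,c_0)$ and $(\beta_k,0)$, respectively.

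The pair $f(\alpha)=s(y\alpha)$, $g(\beta)=e(z\beta)$ does not win. Choose non-empty $\alpha,\beta$ of equal length on which it produces a data word outside $K$. Replace $y,z$ by $y\alpha,z\beta$, and repeat.

The limit has infinitely many rounds, and its row part lies in $[R_0]$. The map $\Theta$ preserves both membership and non-membership in the trunk. So, in either version, the row part of the image lies in $[R_K]$, and some round of it belongs to $R_K$. That round has no test letter. By the claim, it consists of record letters carrying a word outside $K$, which contradicts the definition of $R_K$. ∎

### From the equations to a formula

**Theorem 2.** *There are fixed sets $\mathcal I$, $\mathcal O$ and $V\subseteq\mathcal O$ for which the following holds, both for realisable recurrence formulae and for realisable persistence formulae. No algorithm separates the formulae in which $V$ is decouplable by a finite-state recoder from those in which $V$ is not decouplable. In particular, decouplability and finite-state decouplability are both undecidable in each class.*

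*Proof.* The output alphabets of $A,A^-,A^\circ,B,B^\circ$ do not depend on the tile set. Choose $m=2^k\ge2$ at least as large as each of them, and let $|V|=|\mathcal O\setminus V|=k$. Embed the first three alphabets in $Y$ and the last two in $Z$.

Let $\Sigma$ permit every first letter $(a,y,z)$, with the following residuals.

| | $z=\emptyset$ | $z\ne\emptyset$ |
|---|---|---|
| $y=\emptyset$ | $A^-B$ | $AB^\circ$ |
| $y\ne\emptyset$ | $A^\circ B$ | $A^\circ B^\circ$ |

*The formula.* All the trunks used are first-order definable. Joins preserve this property. So does the construction $\langle W,M\rangle$, since the colours can be relativised to the suffix after the first probe. We can therefore compute an LTL formula $\varphi$ with $\Sigma_\varphi=\Sigma$.

The trunks are $F_\sigma$ in the persistence version and $G_\delta$ in the recurrence version. Joins preserve each of these classes. So does $\langle W,M\rangle$, which adds to $M$ copies of the colours inside countably many disjoint cylinders. Hence $\varphi$ lies in the required class. It is realisable, because the system can select $A^\circ B$, whose trunk is unconstrained and whose colours are realisable.

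*From a tiling to a recoder.* Suppose that the tiles tile the plane, and take the solution given by Lemmas 7 and 8. Let $\Sigma_1$ have residual $F$ after a first output $\emptyset$, and $F^\circ$ after any other first output. Define $\Sigma_2$ in the same way from $G$ and $G^\circ$. By (1)–(4), we have $\Sigma_1\Sigma_2\cong\Sigma$, so $V$ is decouplable by Lemma 1. If there is a doubly periodic tiling, we can take $\Sigma_1\Sigma_2$ to be $\omega$-regular, and Lemma 1 gives a finite-state recoder.

*From a recoder to a tiling.* Suppose that $T^{-1}(\Sigma)$ is the join of its projections $\Sigma_1$ and $\Sigma_2$. These are tame, and they permit every first output on input $\rho$. Let $F_y$ and $G_z$ be their residuals after these first letters. Up to isomorphism, the $m^2$ joins $F_yG_z$ are the residuals in the table, with the same multiplicities.

The $m\times m$ matrix $N_\rho(F_y)N_\rho(G_z)$ thus has $(m-1)^2$ entries equal to $1$, has $m-1$ entries equal to each of $48$ and $6$, and has one entry equal to $288$. The ones form a rectangle. Neither side of it has length $m$, because $m$ does not divide $(m-1)^2$. So both sides have length $m-1$.

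It follows that exactly one $F_y$ and exactly one $G_z$ have $N_\rho>1$. Call them $F$ and $G$. The product of their two values is the largest entry, $288$, so the values themselves are $48$ and $6$. Exchanging the two factors if necessary, assume $N_\rho(F)=48$. Let $F^\circ$ and $G^\circ$ be any other $F_y$ and $G_z$. The value of $N_\rho$ identifies the entry of the table, so these four specifications solve (1)–(4). By Lemmas 9 and 7, the tiles tile the plane.

Thus $V$ is decouplable exactly when a tiling exists, and a doubly periodic tiling yields a finite-state recoder. The theorem follows from that of Gurevich and Koryakov. ∎

**Corollary 1.** *Among realisable recurrence formulae, and also among realisable persistence formulae:*

1. *there is a formula in which $V$ is decouplable, but not by any finite-state recoder;*
2. *no computable function of the formula bounds the size of a smallest finite-state decoupling recoder, when one exists.*

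*Proof.* Finite-state decouplability is recursively enumerable, by the test in the proof of Theorem 1. If it coincided with decouplability on the formulae of Theorem 2, the tile sets that tile the plane would be recursively enumerable. By compactness so is their complement, and tileability would be decidable, a contradiction. A bound as in item 2 would make finite-state decouplability decidable by enumeration. ∎

## 7. Conclusion

Independence of given variables can be checked for every LTL formula. Once the encoding of the outputs may change, the decidable classes of the Manna–Pnueli hierarchy are exactly safety, guarantee and obligation. These are also exactly the classes in which finite memory always suffices.

The procedure of Theorem 1 is far from practical, and we have not determined the exact complexity of the problem it solves. The reduction of Theorem 2 uses environment variables and several system variables on each side. It leaves open the case without inputs and the case of just two system variables.
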